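# The Matrix Stick-Breaking Process: When Correlation Becomes Clustering

Claude

*Autonomous unpublished manuscript*

Random effects in a meta analysis are often correlated, and a prior for local clustering should be able to tell correlation from clustering. We ask which joint random effects distributions the matrix stick-breaking process (MSBP) can represent, and what its posterior does with the others. Two sharp inequalities hold on the support of the prior. The first bounds the correlation between coefficients by 1/2, whatever the hyperpriors. The second bounds the distance from independence by the probabilities that two studies are tied, so that no dependent distribution with continuous marginals can be learned. We then show that the posterior creates ties in order to fit dependence. Consider a normal linear model with a common orthogonal design, a continuous hyperprior on the precision of the study factors, and a true random effects distribution with continuous marginals and all moments finite. As the number of studies grows, false clusters containing a positive fraction of the studies persist if and only if the true coefficients are dependent. The same holds for any common full-rank design when the error variance is small. Finally, we give a necessary and sufficient condition on the study factors for full support. One additional hyperparameter is enough to meet it.

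**Key Words:** Local clustering; Maximal correlation; Misspecification; Nonparametric Bayes; Posterior consistency; Random effects.

## 1. Introduction

Suppose that study $m$ ($m=1,\dots,M$) has a vector $\theta_m=(\theta_{m1},\dots,\theta_{mp})'$ of $p\ge2$ regression coefficients, and that

$$\theta_m\overset{iid}{\sim}G. \tag{1}$$

The distribution $G$ can have two different kinds of structure. Its marginals can have atoms, so that some studies share a coefficient. Its coordinates can also be dependent, as when studies with a high baseline tend to have a small treatment effect. The usual multivariate normal model has the second feature without the first.

Dunson, Xue and Carin (2008) introduced the matrix stick-breaking process (MSBP) to cluster studies separately for each predictor while sharing information among the clusterings. They proved that a tie for one predictor raises the prior probability of a tie for another. Their prior is specified through a matrix of univariate random measures, and the joint distribution $G$ does not appear in it. The rows are exchangeable, however, so the MSBP implies a prior on $G$. We ask whether this prior can express dependence without ties and, if it cannot, whether the posterior ignores the dependence or invents the ties.

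Other priors for local clustering have since been proposed by Dunson (2009, 2010), Petrone, Guindani and Gelfand (2009) and Dombowsky and Dunson (2023). The flexibility of a dependent stick-breaking prior is usually assessed by showing that its collection of random measures has full weak support (Barrientos, Jara and Quintana, 2012). The MSBP passes this test for every fixed $M$. We know of no earlier study of the support of $G$, or of the MSBP posterior as $M\to\infty$.

Work on spurious clusters has concentrated on their number. Miller and Harrison (2014) proved that Dirichlet and Pitman–Yor mixtures are inconsistent for the number of components. Ascolani et al. (2023) showed that a hyperprior can restore consistency in some models. Cai, Campbell and Broderick (2021) showed that the posterior number of components of a finite mixture diverges under kernel misspecification. In our setting the kernel is correct, each marginal of $G$ has full support, and the false clusters have size proportional to $M$.

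General theory says that a misspecified posterior concentrates near Kullback–Leibler (KL) projections of the truth (Berk, 1966; Kleijn and van der Vaart, 2006; Guha, Ho and Nguyen, 2021). It does not say what these projections look like. Here the support is not convex, and it contains the product of the true marginals, which fits every marginal exactly and has no ties. Our main task is to show that this natural candidate is beaten, however weak the true dependence is, and even when the coefficients are pairwise independent.

Section 2 studies the support of $G$ and shows how to enlarge it. Section 3 contains the main result on false clusters, Theorem 5. Section 4 quantifies the effect for weakly correlated normal random effects, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Support of the Random Effects Distribution

### 2.1 Background

Let

$$\theta_{mj}\overset{ind}{\sim}G_{mj}=\sum_{h=1}^\infty U_{mh}W_{jh}\prod_{l<h}(1-U_{ml}W_{jl})\,\delta_{\Theta_{jh}}, \tag{2}$$

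where $U_{mh}\sim\nu$, $W_{jh}\sim\text{beta}(1,\beta)$ and $\Theta_{jh}\sim G_{0j}$ are independent, and each $G_{0j}$ has support $\mathbb R$. We reserve the name MSBP for the original choice $\nu=\text{beta}(1,\alpha)$, but allow any nondegenerate law $\nu$ on $[0,1]$. Each of $\nu$, $\beta$ and $(G_{0j})$ may be fixed or may have a hyperprior, the hyperpriors being independent. Let $\mathcal N$ be the weak support of the hyperprior on $\nu$ among nondegenerate laws.

For $U\sim\nu$, put

$$a=\mathrm E(U),\qquad Z=U/a,\qquad c=\mathrm V(Z),\qquad r=\frac{\mathrm V(U)}{a(1-a)}.$$

For the MSBP, $a=1/(\alpha+1)$, $c=\alpha/(\alpha+2)$ and $r=1/(\alpha+2)$.

Given $(\nu,W,\Theta)$, model (1) holds with

$$G=\mathrm E\big(G_{m1}\otimes\cdots\otimes G_{mp}\mid \nu,W,\Theta\big).$$

Let $\mathcal S$ be the weak support of the prior on $G$. This should be distinguished from the support of the matrix $(G_{mj})$. For fixed $M$, the MSBP can approximate any matrix of probability measures, by reserving finitely many indices $h$ for each cell and making the factors of all other rows and columns small at those indices. That device is unavailable for $G$, in which the study factors have been averaged out.

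Write $G_j$ for the $j$th marginal of $G$, $G_{-j}$ for the law of the other coordinates, and $G^\otimes=G_1\otimes\cdots\otimes G_p$. Let $d(F,G)=\sup_B|F(B)-G(B)|$, and let

$$\tau_j(G)=\sum_x G_j\{x\}^2$$

be the probability that two studies drawn from $G$ are tied for predictor $j$.

### 2.2 Operator Formulation

Let $T_{j,x}$ act on finite signed measures on $\mathbb R^p$ by setting coordinate $j$ equal to $x$. Put $N_{j,x}=T_{j,x}-I$, and $T_{j,F}=\int T_{j,x}F(dx)$ for a probability measure $F$ on $\mathbb R$. For $q\in[0,a]^p$ and $x\in\mathbb R^p$, define the *level*

$$L_{q,x}=\mathrm E\prod_{j=1}^p\big(I+Zq_jN_{j,x_j}\big). \tag{3}$$

A level draws $Z$ and then, independently for each $j$, overwrites coordinate $j$ by $x_j$ with probability $Zq_j$. Index $h$ in (2) is the level with $q_j=aW_{jh}$ and $x_j=\Theta_{jh}$. Call $L_1\cdots L_N\delta_z$ a *finite law* when $L_1,\dots,L_N$ are levels and $z\in\mathbb R^p$. Let $\mathcal S_\nu$ be the weak closure of the finite laws for a given $\nu$.

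*Lemma 1.* The support $\mathcal S$ is the closure of $\bigcup_{\nu\in\mathcal N}\mathcal S_\nu$. Each $\mathcal S_\nu$ is mapped into itself by the levels and by the operators $(1-t)I+tT_{j,F}$, $0\le t\le1$. In particular, it contains every product probability measure.

### 2.3 Limits on Dependence

*Theorem 1.* Let $G\in\mathcal S_\nu$ and $\theta\sim G$. For $i\ne j$ and square integrable $u(\theta_i)$ and $v(\theta_j)$,

$$|\mathrm{cov}\{u(\theta_i),v(\theta_j)\}|\le r\,\big[\mathrm V\{u(\theta_i)\}\,\mathrm V\{v(\theta_j)\}\big]^{1/2}. \tag{4}$$

In addition,

$$d(G,G_j\otimes G_{-j})\le 2c\sum_{i\ne j}\sqrt{\tau_i\tau_j},\qquad d(G,G^\otimes)\le 2c\sum_{i<j}\sqrt{\tau_i\tau_j}. \tag{5}$$

The constants are attained for every $\nu$. For the MSBP with any hyperpriors, (4) and (5) hold throughout $\mathcal S$ with $r$ and $c$ replaced by their suprema over $\mathcal N$, which are at most $1/2$ and $1$.

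By (5), a coefficient with a continuous marginal is independent of all the others. Hence *a distribution with continuous marginals is in the support of the MSBP if and only if it is a product measure*. This excludes every correlated normal distribution.

Inequality (4) also excludes strongly dependent discrete distributions. For example, the first two coefficients are equal in all eight vectors simulated by Dunson, Xue and Carin, so the empirical distribution of those vectors is outside $\mathcal S$. The two bounds complement each other in the limiting cases: (5) forces independence as $\alpha\to0$, and (4) forces it as $\alpha\to\infty$.

Given $W$, the cluster labels of one study are discrete lifetimes with a shared frailty that is renewed at each step. In related survival models, dependence is known to come with simultaneous failures (Mai and Scherer, 2009). Those are ties among the coordinates of one vector, whereas (5) concerns ties between different studies.

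### 2.4 Dependence That Can Be Represented

Theorem 1 has a partial converse: once atoms are available, every sufficiently weak form of dependence can be represented.

Call $\nu$ *regular* if the cumulants $\kappa_2,\dots,\kappa_p$ of $Z$ are nonzero, and call the prior regular if $\mathcal N$ contains a regular law. Every prior is regular when $p=2$. For the MSBP, $\mathrm E(Z^l)\to l!$ as $\alpha\to\infty$. Thus $\kappa_l$ is a rational function of $\alpha$ with limit $(l-1)!$, and only finitely many $\alpha$ fail to be regular. The MSBP is therefore regular under any continuous hyperprior on $\alpha$, including the gamma hyperprior of Dunson, Xue and Carin.

*Theorem 2.* Let $\nu$ be regular. There is $b>0$, depending only on $p$ and $\nu$, with the following property. Let $H$ be a product of probability measures, each supported on at most $k$ points, where $k\ge2$. If $\int g\,dH=0$ and $|g|\le k^{-b}$, then $(1+g)H\in\mathcal S_\nu$.

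The radius does not depend on the weights or locations of the atoms. It must decay at least polynomially, since uniform marginals have $\tau_j=1/k$ in (5). What matters in Section 3 is that it decays no faster than polynomially.

### 2.5 Restoring Full Support

*Theorem 3.* The support $\mathcal S$ contains every probability measure on $\mathbb R^p$ if and only if $\mathcal N$ contains a sequence along which $a\to0$ and $r\to1$.

No fixed law for the study factors suffices, and neither does any hyperprior on the family $\text{beta}(1,\alpha)$. For $\nu=\text{beta}(\gamma,\alpha)$, however, $a=\gamma/(\gamma+\alpha)$ and $r=1/(1+\gamma+\alpha)$. The condition becomes $\alpha\to0$ with $\gamma/\alpha\to0$, and independent gamma hyperpriors on $\gamma$ and $\alpha$ satisfy it. The full conditional of $U_{mh}$ in the original Gibbs sampler remains beta, with $\gamma$ replacing $1$ in its first argument.

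## 3. Posterior Clustering

### 3.1 Model and Consistency

Let

$$y_m\mid\theta_m\sim N_n(X\theta_m,\phi^{-1}I),$$

where the $n\times p$ design $X$ is common to the studies and has rank $p<n$. The precision $\phi$ has an independent prior with support $(0,\infty)$. With $\varphi_\phi$ the $N(0,\phi^{-1}I)$ density, one study has density

$$f_{G,\phi}(y)=\int\varphi_\phi(y-X\theta)\,G(d\theta).$$

This density determines $(G,\phi)$, since the residuals identify $\phi$ and characteristic functions then identify $G$.

The data are independent draws from $f^*=f_{G^*,\phi^*}$, and $\Pi_M$ denotes the posterior given $M$ studies. All limits in $M$ hold almost surely, with $n$ and $p$ fixed. Let $\mathcal K$ be the set of maximizers over $\mathcal S\times(0,\infty)$ of

$$\ell(G,\phi)=\int f^*\log f_{G,\phi}.$$

*Lemma 2.* If $G^*$ has finite second moments, then $\mathcal K$ is nonempty and compact, and $\Pi_M(O)\to1$ for every open $O\supset\mathcal K$.

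Let $C_{Mj}$ be the fraction of the $M$ studies in the largest cluster for predictor $j$. The fraction of ordered pairs $(m,m')$ with $\theta_{mj}=\theta_{m'j}$ lies between $C_{Mj}^2$ and $C_{Mj}$. Its posterior mean is the average entry of the pairwise clustering matrix that is reported in applications.

*Theorem 4.* Let $G^*$ have finite second moments. The posterior is weakly consistent at $(G^*,\phi^*)$ if and only if $G^*\in\mathcal S$. If $G^*\in\mathcal S$ and its marginals are continuous, then $\Pi_M(\max_jC_{Mj}>\epsilon)\to0$ for every $\epsilon>0$.

Thus the $\text{beta}(\gamma,\alpha)$ prior of Section 2.5 is consistent at every $G^*$ with finite second moments. When the true marginals are continuous, its clusters have size $o(M)$.

### 3.2 False Clusters

It remains to describe $\mathcal K$ for the MSBP when $G^*$ is dependent. Replacing the marginals of a product measure by $k$-point quadrature rules on a bounded interval changes the density of the data by an amount exponentially small in $k$. By Theorem 2, it permits dependence of polynomial size in any direction. Hence a small amount of dependence costs almost nothing in marginal fit. The next lemma makes this precise.

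*Lemma 3.* Let $\nu$ be regular and fix $\phi$. Let $H$ be a product probability measure, and let $J=[-R,R]$ have $H_j(J)>0$ for all $j$. Let

$$g(\theta)=\prod_{j\in A}P_j(\theta_j)1_J(\theta_j),$$

where $A\neq\emptyset$ and the $P_j$ are polynomials with $\int_JP_j\,dH_j=0$. There are constants $C$ and $s$ such that, for all small $|\eta|$, some $G_\eta\in\mathcal S_\nu$ satisfies

$$\big|\log f_{G_\eta,\phi}(y)-\log f_{(1+\eta g)H,\phi}(y)\big|\le C|\eta|^3(1+|y|)^s\quad\text{for all }y.$$

Consequently, a product maximizer must satisfy the self-consistency equation of the *unrestricted* mixture problem. It is stated in terms of the gradient function of Lindsay (1983).

*Lemma 4.* Let the prior be regular and let $G^*$ have finite moments of all orders. If $(H,\phi)\in\mathcal K$ and $H$ is a product measure, then

$$D(\theta):=\int\varphi_\phi(y-X\theta)\,\frac{f^*(y)}{f_{H,\phi}(y)}\,dy=1\quad\text{for }H\text{-almost all }\theta.$$

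*Theorem 5.* Consider a regular MSBP prior. Suppose that $G^*$ has finite moments of all orders and is not a product measure.

(a) For every $X$ and $\phi^*$ and every $(G,\phi)\in\mathcal K$, some marginal of $G$ has an atom.

(b) Suppose that $X'X$ is diagonal, or that $\phi^*$ exceeds a threshold depending only on $X$ and $G^*$. Then there is $\epsilon>0$ such that

$$\Pi_M\big(C_{Mj}>\epsilon\text{ for at least two predictors }j\big)\to1.$$

If $G^*$ has continuous marginals, no two studies truly share any coefficient. Under the prior, moment and design conditions of Theorem 5(b), Theorems 4 and 5 then give a dichotomy. With independent coefficients, all clusters have size $o(M)$. With dependent coefficients, the posterior becomes certain that there are clusters of size proportional to $M$.

## 4. Bivariate Normal Example

For weak correlation, the lower bound on ties can be made explicit, and no orthogonality is needed. Let $\bar c\le1$ be the supremum of $\alpha/(\alpha+2)$ over the support of the hyperprior.

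*Theorem 6.* Consider any MSBP prior with $p=2$, and fix $X$ and $\phi^*$. Let $G^*$ be standard bivariate normal with correlation $\rho$. For each $\delta\in(0,1)$ there is $\rho_0>0$ such that, if $0<|\rho|<\rho_0$,

$$\Pi_M\left\{\sqrt{\tau_1(G)\tau_2(G)}>(1-\delta)\frac{|\rho|}{2\pi\bar c}\right\}\to1,$$

and the conclusion of Theorem 5(b) holds.

Small correlations are thus converted into tie probabilities at a rate that is at least linear. The slope $1/(2\pi\bar c)$ is free of the design and the error variance, although $\rho_0$ may depend on them. It is at least $1/(2\pi)$ for every hyperprior. For $\alpha\le1$, which covers the values recommended by Dunson, Xue and Carin, it is at least $3/(2\pi)\approx0.48$.

## 5. Discussion

The MSBP can express dependence among the coefficients of a study only through ties between studies. Under the conditions of Theorem 5(b), the posterior creates such ties whenever the coefficients are dependent. Large pairwise clustering probabilities can therefore reflect correlation alone. Giving both beta shape parameters of the study factors gamma hyperpriors removes this effect asymptotically.

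The results concern large $M$ and a common design. They do not determine the size of the effect in a particular data set, such as the 19 laboratories of the original application. For a nonorthogonal design with a large error variance, we prove in general only that the KL projections have atoms. This leaves open whether the posterior represents those atoms by exact ties or by near ties. We also have no matching upper bound in Theorem 6, and for $p\ge3$ Theorem 5 omits finitely many fixed values of $\alpha$, among them $\alpha=1$.

## Appendix: Proofs of Lemmas and Theorems

We use three standard facts about weak convergence. The map $G\mapsto G^\otimes$ is continuous. The distance $d$ is jointly lower semicontinuous. The function $\tau_j$ is upper semicontinuous, since it is the mass that $G_j\otimes G_j$ gives to the closed diagonal.

### A.1 Proof of Lemma 1

Let $L_h$ be the level with $q_{jh}=aW_{jh}$ and $x_{jh}=\Theta_{jh}$. Coupling the first $N$ stick-breaking steps gives

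$$d(G,L_1\cdots L_N\delta_z)\le\sum_j\prod_{h\le N}(1-q_{jh}). \tag{6}$$

The right side tends to zero almost surely, so $G\in\mathcal S_\nu$ almost surely.

Conversely, take a finite law $L_1\cdots L_N\delta_z$ with $\nu\in\mathcal N$. Appending levels with $q=(a,\dots,a)$ and $x=z$ leaves it unchanged and makes the right side of (6) arbitrarily small. The finite law and the bound are continuous in $\nu$ and in the finitely many $W_{jh}$ and $\Theta_{jh}$ involved. Every neighborhood of these parameters has positive prior probability, so the finite law is in $\mathcal S$.

Levels are weakly continuous and preserve finite laws, so they preserve $\mathcal S_\nu$. A level with only $q_j$ nonzero equals $(1-q_j)I+q_jT_{j,x_j}$. Compositions of such levels give $(1-t)I+tT_{j,F}$ for every $t<1$ and finitely supported $F$. General $t$ and $F$ follow by taking limits. Finally, $T_{1,H_1}\cdots T_{p,H_p}\delta_0=H_1\otimes\cdots\otimes H_p$. ∎

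### A.2 Proof of Theorem 1

It suffices to treat a finite law $G=L_1\cdots L_N\delta_z$. Indeed, (5) passes to weak limits by semicontinuity. Inequality (4) passes to weak limits for bounded continuous $u,v$, and then extends by density in $L^2$. The same argument gives the assertion about $\mathcal S$.

*Proof of (4).* This is an instance of the tensorization of maximal correlation (Witsenhausen, 1975). Let $\xi_{jh}$ indicate that level $h$ overwrites coordinate $j$. Then $\theta_j$ is a function of $(\xi_{jh})_h$, and the pairs $(\xi_{ih},\xi_{jh})$ are independent over $h$. Their correlations are

$$r_h=c\left\{\frac{q_{ih}q_{jh}}{(1-q_{ih})(1-q_{jh})}\right\}^{1/2}\le\frac{ca}{1-a}=r.$$

Expand $u(\theta_i)$ and $v(\theta_j)$ in the orthonormal bases of products of standardized indicators, omitting indicators that vanish almost surely. The covariance is $\sum_{S\ne\emptyset}\hat u_S\hat v_S\prod_{h\in S}r_h$, and the Cauchy–Schwarz inequality gives (4).

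*Proof of (5).* We use the total variation norm, for which $\|F-G\|=2d(F,G)$, Markov operators have norm one, and $\|N_{j,x}\|\le2$. Operators acting on different coordinates commute. Fix $j$, write $N_{ih}=N_{i,x_{ih}}$, and put

$$B_h(t)=\prod_{i\ne j}(I+tq_{ih}N_{ih}),\qquad L_h'=(I+q_{jh}N_{jh})\,\mathrm EB_h(Z).$$

Then $L_1'\cdots L_N'\delta_z=G_j\otimes G_{-j}$, so

$$G-G_j\otimes G_{-j}=\sum_hL_1'\cdots L_{h-1}'(L_h-L_h')L_{h+1}\cdots L_N\delta_z. \tag{7}$$

Since $\mathrm E(Z)=1$,

$$L_h-L_h'=q_{jh}N_{jh}\,\mathrm E\big[(Z-1)\{B_h(Z)-B_h(1)\}\big]=\sum_{i\ne j}q_{ih}q_{jh}N_{ih}N_{jh}\,\mathrm E\{(Z-1)^2B_{hi}(Z)\}.$$

Here $B_{hi}(Z)$ is the Markov operator on the coordinates other than $i,j$ that arises when $B_h(Z)-B_h(1)$ is telescoped one factor at a time. The last expectation has norm at most $c$.

Next, $T_{i,x}T_{i,x'}=T_{i,x}$ implies $N_{i,x}N_{i,x'}=-N_{i,x'}$. Hence

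$$L_l'N_{ih}N_{jh}=N_{ih}N_{jh}\,(1-q_{jl})\,\mathrm E\Big\{(1-Zq_{il})\prod_{s\ne i,j}(I+Zq_{sl}N_{sl})\Big\}.$$

The operator following $N_{ih}N_{jh}$ on the right has norm at most $(1-q_{jl})(1-q_{il})$. With $w_{ih}=q_{ih}\prod_{l<h}(1-q_{il})$, equation (7) therefore gives

$$\|G-G_j\otimes G_{-j}\|\le4c\sum_{i\ne j}\sum_hw_{ih}w_{jh}.$$

Since $G_i\ge\sum_hw_{ih}\delta_{x_{ih}}$, we have $\sum_hw_{ih}^2\le\tau_i$. The Cauchy–Schwarz inequality gives the first part of (5). The second follows by induction, because $G_{-p}$ is a finite law in dimension $p-1$.

*Sharpness.* For (4), take $L_{q,x}\delta_0$ with $q=(a,\dots,a)$ and $x=(1,\dots,1)$. Its coordinates have correlation $r$. For (5), take $G=L_{q,x}H$, where $H$ is a product with continuous marginals and only $q_1,q_2$ are nonzero. Then $\tau_j=q_j^2$, and $G-G^\otimes=cq_1q_2N_{1,x_1}N_{2,x_2}H$ has norm $4cq_1q_2$. ∎

### A.3 Proof of Theorem 2

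We rescale interactions according to their order, so that the levels commute in the limit. The idea resembles nilpotent approximation in control theory (Hermes, 1991). A quantity is *polynomially bounded* if it is at most $k^{b'}$, with $b'$ depending only on $p$ and $\nu$.

*Step 1: an algebra of densities.* Let $\Omega_j$ be the support of $H_j$ and $\Omega_A=\prod_{j\in A}\Omega_j$. Identify signed measures on $\prod_j\Omega_j$ with their densities with respect to $H$. Each density has a unique analysis of variance decomposition $u=\sum_Au_A$ with $u_A\in\mathcal E_A$. Here $\mathcal E_A$ consists of the functions of $\theta_A$ that integrate to zero in each coordinate in $A$, and $\|u_A\|_\infty\le2^{|A|}\|u\|_\infty$. In this proof, $\|u\|=\sum_A\|u_A\|_\infty$.

For $u\in\mathcal E_A$ and $v\in\mathcal E_B$, define $u\diamond v=uv$ if $A\cap B=\emptyset$, and $u\diamond v=0$ otherwise. Extended bilinearly, this product is commutative and associative, and $\|u\diamond v\|\le\|u\|\|v\|$. Any product of $p+1$ elements of $\mathcal E=\bigoplus_{A\ne\emptyset}\mathcal E_A$ vanishes. Thus $\exp_\diamond(w)$ and $\log_\diamond(1+w)$ are polynomials of degree $p$ in $w\in\mathcal E$.

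Put $e_{j,x}=1(\theta_j=x)-H_j\{x\}$ and, for $x\in\Omega_A$, $e_{A,x}=\prod_{j\in A}e_{j,x_j}$. The map $v\mapsto\sum_xv(x)e_{A,x}$ centers $v$ in every coordinate of $A$. So, for $A\ne\emptyset$,

$$\sum_{x\in\Omega_A}e_{A,x}=0,\qquad\sum_{x\in\Omega_A}v(x)e_{A,x}=v\quad(v\in\mathcal E_A). \tag{8}$$

*Step 2: rescaling a level.* For $u\in\mathcal E_A$, the density $H_j\{x\}N_{j,x}u$ equals $e_{j,x}u$ if $j\notin A$, and $-H_j\{x\}u$ if $j\in A$. Fix $0<\varepsilon\le1$ and let $\Delta u=\sum_A\varepsilon^{|A|}u_A$. Then, for every $u$,

$$\Delta^{-1}\big(\varepsilon H_j\{x\}N_{j,x}\big)\Delta u=e_{j,x}\diamond u-\varepsilon H_j\{x\}\sum_{A\ni j}u_A. \tag{9}$$

For $A\ne\emptyset$, $x\in\Omega_A$ and $0\le s\le a/\varepsilon$, let $L(A,x,s)$ be the level with locations $x_j$ and $q_j=\varepsilon sH_j\{x_j\}$ for $j\in A$, and $q_j=0$ otherwise. Substitute (9) in (3) and use $Z\le1/a$. This shows that $\Delta^{-1}L(A,x,s)\Delta$ differs, by at most $\varepsilon(1+2s/a)^p$ in operator norm, from $\diamond$-multiplication by

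$$\mathrm E\exp_\diamond\Big(Zs\sum_{j\in A}e_{j,x_j}\Big)=\exp_\diamond\lambda(A,x,s),\qquad\lambda(A,x,s)=\sum_{\emptyset\ne B\subset A}\kappa_{|B|}s^{|B|}e_{B,x_B}.$$

We have used $e_{j,x_j}\diamond e_{j,x_j}=0$ and the formal power series identity that defines cumulants, with $\kappa_1=1$.

*Step 3: solving the limiting problem.* Let $w\in\mathcal E$ with $\|w\|\le1$. We construct $s_{A,x}\ge0$ such that

$$\sum_{A\ne\emptyset}\sum_{x\in\Omega_A}\lambda(A,x,s_{A,x})=\log_\diamond(1+w). \tag{10}$$

Process the sets $A$ in order of decreasing size. Subtract the terms already chosen from the right side of (10), let $v$ be the $\mathcal E_A$ component of the remainder, and set

$$s_{A,x}^{|A|}=\frac{\|v\|_\infty}{|\kappa_{|A|}|}+\frac{v(x)}{\kappa_{|A|}}\ge0.$$

By (8), the new terms have total $\mathcal E_A$ component $v$. Their other components are indexed by proper subsets of $A$, which are processed later. This proves (10). There are fewer than $2^p$ stages, so the $s_{A,x}$ are polynomially bounded. They are also continuous in $w$.

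*Step 4: removing the error.* List the levels $L(A,x,s_{A,x})$ in a fixed order as $L_1,\dots,L_N$, where $N\le(k+1)^p$. Write $\Delta^{-1}L_i\Delta=\Lambda_i+R_i$, where $\Lambda_i$ is multiplication by $\exp_\diamond\lambda_i$. Any product of distinct $\Lambda_i$ is multiplication by the exponential of a sum of the $\lambda_i$, and that exponential is a polynomial of degree $p$. Hence there is a polynomially bounded $Q\ge1$ such that all these products have norm at most $Q$ and $\|R_i\|\le\varepsilon Q$, uniformly in $w$. Expanding in the $R_i$,

$$\Big\|\prod_i(\Lambda_i+R_i)-\prod_i\Lambda_i\Big\|\le\sum_{t\ge1}\binom NtQ^{t+1}(\varepsilon Q)^t=Q\{(1+\varepsilon Q^2)^N-1\}.$$

Choose $\varepsilon$, free of $w$ and with $1/\varepsilon$ polynomially bounded, so that this is at most $1/2$ and all $s_{A,x}\le a/\varepsilon$.

Define $\Phi(w)=(\Delta^{-1}L_1\cdots L_N\Delta)1-1$. Levels preserve total mass, so $\Phi$ maps the unit ball of $\mathcal E$ continuously into $\mathcal E$. By (10), $(\prod_i\Lambda_i)1=1+w$, and hence $\|\Phi(w)-w\|\le1/2$. For $\|w_0\|\le1/2$, the map $w\mapsto w_0+w-\Phi(w)$ sends the unit ball into itself. Brouwer's theorem gives $w$ with $\Phi(w)=w_0$.

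Take $w_0=\Delta^{-1}g$. Its norm is at most $(3/\varepsilon)^p\|g\|_\infty$, which is at most $1/2$ when $b$ is large enough. Then $L_1\cdots L_NH$ has density $1+\Delta w_0=1+g$, and it belongs to $\mathcal S_\nu$ by Lemma 1. ∎

### A.4 Proof of Theorem 3

Suppose that the support is full. Take $G^{(l)}\in\mathcal S_{\nu_l}$, with $\nu_l\in\mathcal N$, converging to the law of $(V,\dots,V)$, where $V$ is uniform on $[0,1]$. Applying (4) to a bounded continuous function that equals the identity on $[0,1]$ gives $r_l\to1$. By semicontinuity, $\tau_j(G^{(l)})\to0$ and $d\{G^{(l)},(G^{(l)})^\otimes\}\to1$. Hence (5) gives $c_l\to\infty$. Since $c\le1/a$, we obtain $a_l\to0$.

Conversely, let $F=\sum_{s=1}^Kw_s\delta_{z_s}$. Use infinitely many levels, all with $q=(a,\dots,a)$. Assign the locations $x_h\in\{z_1,\dots,z_K\}$ in consecutive blocks, so that $F'=\sum_ha(1-a)^{h-1}\delta_{x_h}$ satisfies $d(F,F')\le Ka$. The resulting law $G$ is in $\mathcal S_\nu$ by (6). Coordinates $1$ and $j$ receive different labels with probability

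$$\frac{2\,\mathrm E\{U(1-U)\}}{\mathrm E(2U-U^2)}\le\frac{2a(1-a)(1-r)}{a}\le2(1-r).$$

The first label is geometric with parameter $a$, so $d(G,F)\le2p(1-r)+Ka$. This tends to zero along the given sequence, and finitely supported laws are weakly dense. ∎

### A.5 Proof of Lemma 2 and Theorem 4

*Lemma 2.* We follow the compactification arguments of Kiefer and Wolfowitz (1956) and Berk (1966). Let $\overline{\mathbb R}$ be the one-point compactification of $\mathbb R$, and let $\overline{\mathcal S}$ be the closure of $\mathcal S$ among probability measures on $\overline{\mathbb R}^p$. Let $e(y)$ be the distance from $y$ to the column space of $X$. When $e(y)>0$, the kernel $\varphi_\phi(y-X\theta)$ extends continuously by zero to $\overline{\mathbb R}^p\times[0,\infty]$. It is at most $Ce(y)^{-n}$, whose logarithm is $f^*$-integrable. Thus $\ell$ is upper semicontinuous on the compact space $\overline{\mathcal S}\times[0,\infty]$. It attains a maximum $\ell^*\ge\ell(\delta_0,1)>-\infty$, and every maximizer has $0<\phi<\infty$.

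A maximizer $G$ has no mass at infinity. To see this, note that finite laws are preserved by coordinatewise maps. Apply $x\mapsto x1(|x|\le R)$ in each coordinate to finite laws converging to $G$, where no $G_j$ has an atom at $\pm R$. Taking the limit and then letting $R\to\infty$ shows that $\mathcal S$ contains the law $G'$ obtained from $G$ by replacing infinite coordinates with zero. If $G(\mathbb R^p)<1$, then $f_{G',\phi}>f_{G,\phi}$ everywhere, contradicting maximality. Hence the set of maximizers is $\mathcal K$, and it is compact.

Extend $O$ to an open subset of the compact space. By monotone convergence, each point outside $O$ has a neighborhood $V$ with $\int f^*\sup_V\log f_{G,\phi}<\ell^*$. A finite cover and the strong law give $\delta>0$ such that, eventually,

$$\sup_{O^c}\prod_{m\le M}f_{G,\phi}(y_m)\le e^{M(\ell^*-3\delta)}.$$

Near a point of $\mathcal K$, some fixed ball has $G$-probability at least $1/2$, so $|\log f_{G,\phi}(y)|\le C(1+|y|^2)$. By dominated convergence, that point has a neighborhood $V_0$ on which this bound holds and $\ell>\ell^*-\delta$. Its prior probability $\Pi(V_0)$ is positive. Jensen's inequality for the prior conditioned on $V_0$, followed by the strong law, shows that the marginal likelihood is eventually at least $\Pi(V_0)e^{M(\ell^*-2\delta)}$. The lemma follows. ∎

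*Theorem 4.* If $G^*\notin\mathcal S$, some neighborhood of $G^*$ has zero prior and posterior probability. If $G^*\in\mathcal S$, identifiability gives $\mathcal K=\{(G^*,\phi^*)\}$, and Lemma 2 gives consistency.

Given $(G,\phi)$ and the data, the $\theta_m$ are independent with laws

$$\varphi_\phi(y_m-X\theta)\,G(d\theta)/f_{G,\phi}(y_m). \tag{11}$$

For bounded continuous $u$, let $\psi(y_m;G,\phi)$ be the mean of $u$ under (11). It is bounded and continuous in $(G,\phi)$. Therefore

$$\int f^*(y)\sup_V|\psi(y;G,\phi)-\psi(y;G^*,\phi^*)|\,dy\to0$$

as the neighborhood $V$ shrinks to $(G^*,\phi^*)$. Also $\int f^*\psi(\cdot\,;G^*,\phi^*)=\int u\,dG^*$. Consistency, the strong law and the conditional Chebyshev inequality now give $M^{-1}\sum_mu(\theta_m)\to\int u\,dG^*$ in posterior probability.

Using a countable convergence determining class, the empirical law $\widehat G_M$ of the $\theta_m$ converges weakly to $G^*$ in posterior probability. If the marginals of $G^*$ are continuous, upper semicontinuity gives $C_{Mj}^2\le\tau_j(\widehat G_M)\to0$. ∎

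### A.6 Proof of Lemmas 3 and 4

*Lemma 3.* We combine Theorem 2 with moment matching, as used for normal mixtures by Ghosal and van der Vaart (2001). For $\eta=0$ take $G_\eta=H$, and otherwise let $k=\lfloor|\eta|^{-1/(2b)}\rfloor$. By Carathéodory's theorem, there is a law $H_j^k$ on at most $k$ points of $J$ with the same moments of order less than $k$ as $H_j(\cdot\mid J)$. Let $H^k=\bigotimes_jH_j^k$. For small $|\eta|$, we have $\int P_j\,dH_j^k=0$ for $j\in A$ and $|\eta g|\le k^{-b}$. So $(1+\eta g)H^k\in\mathcal S_\nu$.

For each $j$ with $H_j(J)<1$, apply $H_j(J)I+H_j(J^c)T_{j,F_j}$, where $F_j=H_j(\cdot\mid J^c)$. This multiplies the zero-mass factor $P_jH_j^k$ by $H_j(J)$, and sends $H_j^k$ to

$$\widetilde H_j=H_j(J)H_j^k+1_{J^c}H_j.$$

By Lemma 1, $G_\eta=(1+\eta g)\bigotimes_j\widetilde H_j$ belongs to $\mathcal S_\nu$.

The measure $\widetilde H_j-H_j$ is supported on $J$ and annihilates polynomials of degree less than $k$. On $J$, the function $\theta_j\mapsto\{1+\eta g(\theta)\}\varphi_\phi(y-X\theta)$ agrees with an entire function. That function is bounded on the complex disc of radius $2R$, uniformly in $y$, in $|\eta|\le1$ and in the other coordinates. By Cauchy's estimates, it is within $C2^{-k}$ on $J$ of its Taylor polynomial of degree $k-1$. Replacing one marginal at a time gives

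$$\sup_y|f_{G_\eta,\phi}(y)-f_{(1+\eta g)H,\phi}(y)|\le C2^{-k}.$$

Both mixing measures give mass $H(J^p)>0$ to $J^p$, so both densities lie between $C^{-1}e^{-C|y|^2}$ and $C$. For $|y|\le k^{1/4}$, their logarithms differ by at most $C2^{-k}e^{C\sqrt k}=O(|\eta|^3)$. For $|y|>k^{1/4}$, they differ by at most $C(1+|y|^2)$, while $|\eta|^3|y|^{24b}$ is bounded away from zero. The lemma holds with $s=2+24b$. ∎

*Lemma 4.* Take a regular $\nu\in\mathcal N$ and $g$ as in Lemma 3. All moments of $f^*$ are finite, and $|f_{gH,\phi}/f_{H,\phi}|\le\|g\|_\infty$. Hence, for $\eta$ of either sign,

$$0\ge\ell(G_\eta,\phi)-\ell(H,\phi)=\int f^*\log\Big(1+\eta\frac{f_{gH,\phi}}{f_{H,\phi}}\Big)+O(|\eta|^3)=\eta\int gD\,dH+O(\eta^2).$$

So $\int g\,d\mu=0$, where $\mu=DH$ is a probability measure by Fubini's theorem.

Let $u_1,\dots,u_p$ be bounded and continuous. The function $\{u_j-\int u_j\,dH_j(\cdot\mid J)\}1_J$ is a uniform limit of functions $P_j1_J$ of the kind allowed in Lemma 3. Taking this limit and then letting $R\to\infty$ gives

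$$\int\prod_{j\in A}\Big\{u_j(\theta_j)-\int u_j\,dH_j\Big\}\,d\mu=0\qquad(A\ne\emptyset).$$

Expanding each $u_j$ about its mean yields $\int\prod_ju_j\,d\mu=\prod_j\int u_j\,dH_j$. Therefore $\mu=H$. ∎

### A.7 Proof of Theorem 5

*Part (a).* Suppose that $(H,\phi)\in\mathcal K$ and no marginal of $H$ has an atom. By Theorem 1, $H$ is a product, so $D=1$ almost everywhere under $H$.

Decompose $y$ orthogonally into its component $z$ in the column space of $X$ and its residual. Let $h^*$ and $h_\phi$ be the densities of $z$ under $(G^*,\phi^*)$ and $(H,\phi)$. The residual integrates out of $D$, leaving

$$D(\theta)=e^{-\phi|X\theta|^2/2}\int e^{\phi z'X\theta}\,\varphi_\phi(z)\frac{h^*(z)}{h_\phi(z)}\,dz,$$

where $\varphi_\phi$ is now $p$-dimensional. The set on which this Laplace transform is finite is convex and has full $H$-measure. It therefore contains the interior $B$ of the convex hull of the support of $H$. The set $B$ is an open box with $H(B)=1$, and $D$ is analytic on it.

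By continuity, $D=1$ on the intersection of $B$ with the support of $H$, which is a product of uncountable sets. The identity theorem, applied one coordinate at a time, gives $D=1$ on $B$. Uniqueness of Laplace transforms then gives $h^*=h_\phi$.

Now vary $\phi$ to $\phi'$, keeping $H$ fixed. Convolution does not increase KL divergence, so the contribution of $z$ to $\ell$ falls by $\mathrm{KL}(h_\phi,h_{\phi'})=O\{(\phi'-\phi)^2\}$. The residual contributes $\frac{n-p}2(\log\phi'-\phi'/\phi^*)$ plus a constant. Its derivative must vanish at $\phi'=\phi$, so $\phi=\phi^*$. Then $h^*=h_\phi$ implies $G^*=H$, contrary to the assumption that $G^*$ is not a product.

*Part (b).* We first show that no $(H,\phi)\in\mathcal K$ has $H$ a product.

*Step 1: orthogonal designs.* Suppose that there is such a pair. Rotate $y$ so that the first $p$ axes lie along the columns of $X$. For a product mixing measure, the model density is a product of $n$ univariate densities, and $\ell$ is a sum of $n$ univariate terms. All terms are maximized by $\{(G^*)^\otimes,\phi^*\}$, which is feasible by Lemma 1. Identifiability gives $\phi=\phi^*$ and $H=(G^*)^\otimes$.

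By Fatou's lemma, $\{D>1\}$ is open, and by Lemma 4 it is $H$-null. So $D\le1$ on the support of $H$, which contains that of $G^*$. Hence

$$1\ge\int D\,dG^*=\int\frac{(f^*)^2}{f_{H,\phi}}=1+\int\frac{(f^*-f_{H,\phi})^2}{f_{H,\phi}}.$$

This forces $G^*=H$, a contradiction.

*Step 2: small error variance.* Suppose that product maximizers $(H,\phi)$ exist along a sequence $\phi^*\to\infty$. Draw $\theta^*\sim G^*$, then $y\sim N_n(X\theta^*,I/\phi^*)$, and then $\tilde\theta$ from $\varphi_\phi(y-X\theta)H(d\theta)/f_{H,\phi}(y)$. The marginal law of $\tilde\theta$ is $DH=H$. The KL divergence of its conditional law from $H$ is nonnegative. With $v=\mathrm E|y-X\tilde\theta|^2$, this gives

$$\ell(H,\phi)\le\mathrm E\log\varphi_\phi(y-X\tilde\theta)=\frac n2\log\frac\phi{2\pi}-\frac{\phi v}2\le-\frac n2\log\frac{2\pi ev}n.$$

On the other hand, a direct normal calculation gives

$$\ell(H,\phi)\ge\ell\{N_p(0,I),\phi^*\}=\frac{n-p}2\log\phi^*+O(1)\to\infty.$$

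Thus $v\to0$, and $\mathrm E|X(\theta^*-\tilde\theta)|^2\le2v+2n/\phi^*\to0$. So $G^*$ is a weak limit of products and is itself a product, a contradiction. The estimates involve only $X$ and $G^*$, so the resulting threshold does not depend on the prior.

*Step 3: from dependence to clusters.* In either case, $d(G,G^\otimes)$ is positive and lower semicontinuous on the compact set $\mathcal K$. It therefore exceeds some $\delta>0$ on an open set $O\supset\mathcal K$. By (5), every $G$ occurring in $O$ has $\sqrt{\tau_i\tau_j}\ge\delta/p^2$ for some $i\ne j$. The largest atom of $G_j$ has mass at least $\tau_j$, so both $G_i$ and $G_j$ have an atom of mass at least $\delta'=\delta^2/p^4$.

By compactness, we may shrink $O$ so that $\phi$ stays in a compact subinterval of $(0,\infty)$ and $G(B)>1-\delta'/2$ for a fixed open ball $B$. There is then $c_0>0$ such that $\varphi_\phi(y-X\theta)/f_{G,\phi}(y)\ge c_0$ on $O$, whenever $\theta\in B$ and $|y|\le1$.

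By (11), each study with $|y_m|\le1$ takes the value of either specified atom with conditional probability at least $c_0\delta'/2$, independently over studies. Such studies have limiting frequency $c_1>0$. Chebyshev's inequality shows, uniformly on $O$, that both clusters contain more than $c_0c_1\delta'M/4$ studies with conditional probability tending to one. Since $\Pi_M(O)\to1$, the result follows. ∎

### A.8 Proof of Theorem 6

Write $G_\rho^*$ and $f_\rho^*$ for the true laws, and put $H=G_0^*$ and $u(\theta)=\theta_1\theta_2$. Mehler's expansion gives

$$dG_\rho^*/dH=1+\rho u+O(\rho^2)\quad\text{in }L^2(H). \tag{12}$$

Choose any maximizer $(G^\rho,\phi_\rho)\in\mathcal K$ for each $\rho$.

Let $g=u1_{[-R,R]^2}$. The KL divergence from $f_\rho^*$ to $f_{(1+\rho g)H,\phi^*}$ is at most the chi-square divergence between the mixing measures. By (12), the latter is $\rho^2\int(u-g)^2dH+o(\rho^2)$. The moments of $f_\rho^*$ are bounded uniformly in $\rho$, so Lemma 3 replaces $(1+\rho g)H$ by an element of $\mathcal S$ at a cost $O(|\rho|^3)$. Since $R$ is arbitrary,

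$$\mathrm{KL}(f_\rho^*,f_{G^\rho,\phi_\rho})=o(\rho^2).$$

By Pinsker's inequality, the characteristic functions of these two densities differ by $o(\rho)$. Evaluating them at a unit vector orthogonal to the columns of $X$ gives $\phi_\rho-\phi^*=o(\rho)$. Because $X'$ maps onto $\mathbb R^2$, the characteristic functions of $G^\rho$ and $G_\rho^*$ then differ by $o(\rho)$ at each fixed argument. The same holds for $(G^\rho)^\otimes$ and $H$. Hence, for each real trigonometric polynomial $v$ with $|v|\le1$,

$$\int v\,d\{G^\rho-(G^\rho)^\otimes\}=\int v\,d(G_\rho^*-H)+o(\rho)=\rho\int vu\,dH+o(\rho).$$

Fejér means of periodic extensions of $\mathrm{sign}(u)$ from large squares show that the supremum of $\int vu\,dH$ over such $v$ is $\int|u|\,dH=2/\pi$. Therefore

$$\liminf_{\rho\to0}\frac{d\{G^\rho,(G^\rho)^\otimes\}}{|\rho|}\ge\frac1\pi.$$

The maximizers were arbitrary, so for small nonzero $\rho$ the set $\mathcal K$ lies in the open set where $d(G,G^\otimes)>(1-\delta)|\rho|/\pi$. Lemma 2 and (5) give the stated bound. Step 3 of A.7 gives the final assertion. ∎
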